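# The complexity of Adam descent–ascent jumps from ε⁻⁶ to ε⁻¹⁰ when its memory is too short

Claude

*Autonomous unpublished manuscript*

**Abstract.** ALSO combines an Adam step in the minimizing variable with a regularized ascent step in the maximizing variable. We determine its worst-case complexity on smooth, primal-Lipschitz, nonconvex–concave problems with bounded-variance noise, as a function of Adam's parameter $\beta_2$. We consider coordinate-wise Adam with batch size one, fixed momentum and stabilizer, a uniformly drawn output, and optimally tuned constant step sizes and regularization. The complexity is $\Theta(\varepsilon^{-6})$ when $1-\beta_2\le c\varepsilon^4$ and $\Theta(\varepsilon^{-10})$ when $C\varepsilon^4\le1-\beta_2\le c\varepsilon^2$. In the second regime, no number of iterations suffices without regularization. Both statements persist if Adam's denominator uses an independent sample. With the usual single sample, the complexity is infinite when $1-\beta_2\ge C\varepsilon^2$.

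---

**Algorithm 1** ALSO with coordinate-wise Adam

**Require:** $x_0\in\mathbb R^m$; $y_0,y_{\rm reg}\in\mathcal Y$; $\eta_x,\eta_y,\delta>0$; $\beta_1,\beta_2\in[0,1)$; $\beta\in[0,1]$; $m_{-1}=v_{-1}=0$

**for** $t=0,\dots,T-1$ **do**

- Draw stochastic gradients $(g_t,g_t^y)$ at $(x_t,y_t)$.
- Set $\tilde g_t=g_t$ (*one-sample version*), or draw an independent copy $\tilde g_t$ (*two-sample version*).
- $m_t\leftarrow\beta_1m_{t-1}+(1-\beta_1)g_t$
- $v_t\leftarrow\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^{\,2}$, with the square taken entrywise
- $x_{t+1}\leftarrow x_t-\eta_xH_t^{-1}m_t$, where $H_t=\operatorname{diag}(v_t+\delta^2)^{1/2}$
- $y_{t+1}\leftarrow\Pi_{\mathcal Y}\big(\beta y_t+(1-\beta)y_{\rm reg}+\eta_yg_t^y\big)$

**end for**

**return** a uniformly random point among $x_1,\dots,x_T$

---

The goal is to find a stationary point of $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$. The value $\beta=1$ switches regularization off.

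**Assumption 0.1** (Objective)**.** The set $\mathcal Y$ is convex and compact, with Euclidean diameter at most $D$. The gradient of $f$ is $\ell$-Lipschitz on $\mathbb R^m\times\mathcal Y$. Each $f(\cdot,y)$ is $L$-Lipschitz, each $f(x,\cdot)$ is concave, and $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 0.2** (Stochastic gradients)**.** The law of $(g,g^y)$ depends only on the query point. The two components have means $\nabla_xf$ and $\nabla_yf$, and each has variance at most $\sigma^2$.

**Definition 0.3** (Stationarity)**.** Let $\Phi_{1/2\ell}(x)=\min_u\{\Phi(u)+\ell\|u-x\|^2\}$. The error of Algorithm 1 is
$$\mathrm{Err}_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi_{1/2\ell}(x_t)\|.$$

The function $\Phi$ is $\ell$-weakly convex and $L$-Lipschitz. Hence the minimizer $\hat x$ in this definition is unique and satisfies [3, 4]
$$\nabla\Phi_{1/2\ell}(x)=2\ell(x-\hat x)\in\partial\Phi(\hat x),\qquad\|\nabla\Phi_{1/2\ell}(x)\|\le L.\tag{1}$$

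**Definition 0.4** (Complexity)**.** An *instance* consists of $f,\mathcal Y,x_0,y_0,y_{\rm reg}$ and an oracle, in any dimensions, satisfying both assumptions with $\ell=L=\sigma=\Delta=1$ and $D=2$. Given $\beta_1,\beta_2,\delta$, a tuning $(\eta_x,\eta_y,\beta,T)$ is *$\varepsilon$-successful* if $\mathrm{Err}_T\le\varepsilon$ on every instance. Let $T^\star$ be the least $T$ in an $\varepsilon$-successful tuning, with $T^\star=\infty$ if there is none.

**Theorem 0.5** (Main)**.** *Fix $\beta_1\in[0,1)$ and $\delta>0$. There are $c,C,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$. All constants depend only on $\beta_1$ and $\delta$.*

1. *If $1-\beta_2\le c\varepsilon^4$, both versions have $T^\star=\Theta(\varepsilon^{-6})$. This rate is attained without regularization.*
2. *If $1-\beta_2\ge C\varepsilon^4$, both versions have $T^\star=\Omega(\varepsilon^{-10})$, and no tuning without regularization is $\varepsilon$-successful. If also $1-\beta_2\le c\varepsilon^2$, then $T^\star=\Theta(\varepsilon^{-10})$.*
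3. *If $1-\beta_2\ge C\varepsilon^2$, the one-sample version has $T^\star=\infty$. The two-sample version with $\beta_1=0$ has $T^\star=\Theta(\varepsilon^{-10})$ for all $1-\beta_2\ge C\varepsilon^4$.*

The proof also identifies how long the memory must be for given step sizes.

**Corollary 0.6** (Memory threshold)**.** *Fix $\beta_1$, $\delta$ and $\beta=1$. Consider a sequence of triples $(\eta_x,\eta_y,\beta_2)$ with $\eta_y\to0$, $\eta_x/\eta_y\to0$ and $\eta_y^3=O(\eta_x)$. For either version, the supremum over instances of $\limsup_{T\to\infty}\mathrm{Err}_T$ tends to zero if and only if*
$$\frac{1-\beta_2}{\sqrt{\eta_x\eta_y}}\to0.$$
*Otherwise, along a subsequence, there are convex–concave instances with $x\in\mathbb R^2$ and $y\in\mathbb R$ on which $\Phi(x_t)\to+\infty$ almost surely.*

**Discussion.** The manuscript [1] states an $O(\varepsilon^{-8})$ bound for unregularized ALSO with a scalar, independently sampled denominator. This is the rate proved for stochastic gradient descent–ascent in [3]. Part 1 lowers the exponent to 6, with a coordinate-wise denominator and a single sample. Six is the exponent of the multi-loop method SAPD+ [5]. It is also the exponent of the lower bound for zero-respecting methods in [6], where the primal variable is constrained.

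The jump in part 2 is caused by the maximization. If $f$ does not depend on $y$, the first step of the proof of Lemma 0.10 gives the usual $O(\varepsilon^{-4})$ rate whenever $1-\beta_2\le c\varepsilon^2$. The choice $\beta_2=1-O(\varepsilon^2)$ is also used in the large-batch analysis of ALSO for strongly concave problems [2]. For merely concave problems, $y_t$ can keep oscillating. A short-memory preconditioner follows the oscillation, and the resulting correlation pushes $x_t$ uphill. Decorrelating the numerator and denominator, the idea behind [1, 9], addresses the classical failure of Adam found in [8]. Part 2 shows that independent sampling leaves this second failure intact.

Adam-type descent–ascent has been analyzed under strong concavity or a PL condition [7] and locally near equilibria [10]. Tightness results for non-adaptive descent–ascent, including its regularized form, are known under prescribed step-size conditions [11, 12]. Our lower bounds cover all constant step sizes and all regularization strengths.

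These are worst-case results. The hard instances depend on the tuning, and their noise level depends on the query point. The upper bounds are dimension-free, hold for arbitrary $\ell,L,\sigma,\Delta,D$, and also hold for a scalar second moment. The lower bound in part 2 uses coordinate-wise scaling, so it does not contradict [1].

**Notation.** Put
$$\alpha=1-\beta_2,\qquad\rho=1-\beta,\qquad\mu=\rho/\eta_y,\qquad\tau=\beta_1/(1-\beta_1),\qquad P_t=H_t^{-1}.$$
Write $F_t=f(x_t,y_t)$, $\nabla_t=\nabla_xf(x_t,y_t)$, $\xi_t=g_t-\nabla_t$, $\zeta_t=g_t^y-\nabla_yf(x_t,y_t)$ and $\|e\|_H^2=\langle e,He\rangle$. The expectation $\mathbb E_t$ conditions on all draws before step $t$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\ell,L,\sigma,\Delta,D,\beta_1,\delta$. For the analysis, the iteration continues past time $T$.

We begin with the upper bounds.

**Lemma 0.7** (Properties of the Adam step)**.** *We have $H_t\succeq\delta I$ and $\mathbb E\|m_t\|^2+\mathbb E\|H_t\|^2\lesssim1$. Moreover,*
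$$-\alpha H_{t-1}\preceq H_t-H_{t-1}\preceq\min\Big\{\frac{\alpha\|\tilde g_t\|^2}{2\delta},\ \sqrt\alpha\|\tilde g_t\|\Big\}I.\tag{2}$$
*Finally, $g_t=m_t+\tau(m_t-m_{t-1})$, and the point $z_t=x_t-\tau\eta_xP_{t-1}m_{t-1}$ satisfies*
$$z_{t+1}=z_t-\eta_x\big[P_tg_t+\tau(P_t-P_{t-1})m_{t-1}\big].\tag{3}$$

*Proof.* Both $g_t$ and $\tilde g_t$ have conditional second moment at most $L^2+\sigma^2$. The moment bounds follow by convexity. Inequality (2) follows from the entrywise bounds $\beta_2H_{t-1}^2\le H_t^2\le H_{t-1}^2+\alpha\tilde g_t^2$. The identities follow by substitution. Shifted points of this kind are standard in the analysis of momentum [13]. □

**Lemma 0.8** (Dual regret)**.** *Let $\beta=1$ and $\eta_y\le1/(2\ell)$. For an interval $J$ of at most $N$ positive integers, put $R(J)=\big(\max_{y\in\mathcal Y}\sum_{t\in J}[f(x_t,y)-F_t]\big)_+$. Then*
$$\mathbb ER(J)\lesssim\mathcal R:=1/\eta_y+N(\eta_x+\eta_y).$$

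*Proof.* Concavity and smoothness give
$$f(x_t,y)-f(x_t,y_{t+1})\le\langle g_t^y-\zeta_t,y-y_{t+1}\rangle+\tfrac\ell2\|y_{t+1}-y_t\|^2.$$
The projection gives
$$2\eta_y\langle g^y_t,y-y_{t+1}\rangle\le\|y-y_t\|^2-\|y-y_{t+1}\|^2-\|y_{t+1}-y_t\|^2.$$
Apply Young's inequality to $\langle\zeta_t,y_{t+1}-y_t\rangle$ and use Lipschitz continuity in $x$:
$$f(x_{t+1},y)-F_{t+1}\le\frac{\|y-y_t\|^2-\|y-y_{t+1}\|^2}{2\eta_y}+\eta_y\|\zeta_t\|^2+\langle\zeta_t,y_t-y\rangle+2L\|x_{t+1}-x_t\|.$$
Sum over $t+1\in J$. Uniformly in $y$, the inner products add up to at most $|\sum\langle\zeta_t,y_t-y_0\rangle|+D\|\sum\zeta_t\|$. This has expectation at most $2D\sigma\sqrt N\lesssim1/\eta_y+N\eta_y$. □

**Lemma 0.9** (Long memory)**.** *If $\beta=1$ and $\eta_y\le1/(2\ell)$, then both versions satisfy*
$$\mathrm{Err}_T^2\lesssim B:=\frac1{\eta_xT}+\frac{(\alpha+\eta_x)^2}{\eta_x\eta_y}+(\alpha+\eta_x)\Big(1+\frac{\eta_y}{\eta_x}\Big).$$

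*Proof.* Write $\eta=\eta_x$ and $N=\lfloor c_0/(\alpha+\eta)\rfloor$, where $c_0\le1$ is a small constant. If $N=0$ or $T<N$, then $B\gtrsim1$ and (1) suffices. So assume $1\le N\le T$. Once $c_0$ is fixed, we have $\mathcal R/(\eta N^2)+1/N\lesssim B$.

We show that $x_t$ moves little over a typical window of length $N$, and that this forces stationarity.

*Step 1: one window.* Fix $s\ge1$ and put $e_t=x_t-x_s$. Then
$$\|e_{t+1}\|_{H_t}^2=\|e_t\|_{H_t}^2-2\eta\langle m_t,e_t\rangle+\eta^2\|m_t\|_{P_t}^2.$$
For $1\le k\le N$, summation by parts gives
$$\sum_{t=s}^{s+k-1}\langle g_t-m_t,e_t\rangle=\tau\langle m_{s+k-1},e_{s+k}\rangle+\tau\eta\sum_{t=s}^{s+k-1}\|m_t\|^2_{P_t}.$$
Combine these identities with (2) and Young's inequality. For a constant $C_0$,
$$\frac\delta2\|e_{s+k}\|^2+2\eta\sum_{t=s}^{s+k-1}\langle g_t,e_t\rangle\le U_s:=C_0\sum_{t=s}^{s+N-1}\big(\alpha\|\tilde g_t\|^2\|e_t\|^2+\eta^2\|m_t\|^2\big).\tag{4}$$

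*Step 2: mean displacement.* Define the finite quantity
$$S=\max_{k\le N}\frac1T\sum_{s=1}^T\mathbb E\|x_{s+k}-x_s\|^2.$$
Since $e_t$ is known before step $t$, the average of $\mathbb EU_s$ over $s$ is $O(\alpha NS+\eta^2N)$. Smoothness gives $-\langle\nabla_t,e_t\rangle\le f(x_s,y_t)-F_t+\frac\ell2\|e_t\|^2$. Taking expectations in (4) therefore yields
$$S\lesssim\max_{k\le N}\frac\eta T\sum_{s=1}^T\sum_{j=0}^{k-1}\mathbb E[f(x_s,y_{s+j})-F_{s+j}]+(\alpha+\eta)NS+\eta^2N.\tag{5}$$
Split each bracket into $f(x_s,y_{s+j})-F_s$ and $F_s-F_{s+j}$.

Group the terms of the first kind by $t=s+j$. For fixed $t$, they form the dual regret over an interval of indices $s$, against the comparator $y_t$. There are at most $2T$ values of $t$. By Lemma 0.8, their total expectation is at most $O(T\mathcal R)$.

For fixed $j$, the terms of the second kind sum to $\sum_{t=1}^jF_t-\sum_{t=T+1}^{T+j}F_t$. In the first sum, $F_t\le\Phi(x_0)+L\|x_t-x_0\|$. For the second sum, apply Lemma 0.8 with a maximizer $y$ of $f(x_T,\cdot)$, which satisfies $f(x_t,y)\ge\inf\Phi-L\|x_t-x_T\|$. Since $\eta N\le1$, the expected difference is at most $O(N+\mathcal R)$.

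Choose $c_0$ small enough to absorb the term $(\alpha+\eta)NS$ in (5). We obtain
$$S\lesssim\eta\mathcal R+\eta N^2/T\lesssim(\eta N)^2B.\tag{6}$$

*Step 3: stationarity.* The function $f(x,y)+\ell\|x-x_s\|^2$ is $\ell$-strongly convex in $x$ and concave in $y$. Let $(u,y^*)$ be a saddle point. Then $p:=\nabla\Phi_{1/2\ell}(x_s)=2\ell(x_s-u)$, and
$$f(x_t,y^*)+\ell\|e_t\|^2\ge\Phi(u)+\ell\|u-x_s\|^2+\tfrac\ell2\|x_t-u\|^2,$$
$$\Phi(u)\ge f(u,y_t)\ge F_t+\langle\nabla_t,u-x_t\rangle-\tfrac\ell2\|x_t-u\|^2.$$
Add these inequalities, average over $J=\{s,\dots,s+N-1\}$, and use (4). With $\bar g_s=\frac1N\sum_J\nabla_t$, the result is $\|p\|^2\le2\langle\bar g_s,p\rangle+4\ell W_s$, where
$$W_s=\frac1N\Big(R(J)+\ell\sum_J\|e_t\|^2+\frac{U_s}{2\eta}+\Big|\sum_J\langle\xi_t,e_t\rangle\Big|\Big).$$
Hence $\|p\|\le2\|\bar g_s\|+2\sqrt{\ell W_s}$. By (6), the average of $\mathbb EW_s$ over $s$ is
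$$O\big(\mathcal R/N+S+\alpha S/\eta+\eta+\sqrt{S/N}\big)=O(B).$$

It remains to bound $\bar g_s$. We have $N\bar g_s=\sum_Jm_t+\tau(m_{s+N-1}-m_{s-1})-\sum_J\xi_t$ and
$$\eta\sum_Jm_t=-H_{s+N-1}e_{s+N}+\sum_J(H_t-H_{t-1})e_t.$$
By (2), $\mathbb E\|(H_t-H_{t-1})e_t\|\lesssim\alpha(\mathbb E\|e_t\|^2)^{1/2}$. Since $\alpha N\le1$, the average of $\mathbb E\|\bar g_s\|$ is $O(\sqrt S/(\eta N)+N^{-1/2})=O(\sqrt B)$. □

**Lemma 0.10** (Regularized ALSO)**.** *There is a constant $c_1>0$ such that, if $0<\mu\le1$, $\eta_y\le c_1\mu$ and $\eta_x\le c_1\mu^2\eta_y$, then both versions satisfy*
$$\mathrm{Err}_T^2\lesssim\frac1{\eta_xT}+\mu+\frac{\eta_y}\mu+\alpha.$$
*For the two-sample version with $\beta_1=0$, the term $\alpha$ can be omitted.*

*Proof.* The dual update is projected ascent on $f_\mu=f-\frac\mu2\|y-y_{\rm reg}\|^2$. Let $\Psi(x)=\max_yf_\mu(x,y)$, with maximizer $y^*(x)$. By strong concavity, $y^*$ is $(\ell/\mu)$-Lipschitz. Hence $\nabla\Psi(x)=\nabla_xf(x,y^*(x))$ is $O(1/\mu)$-Lipschitz; see [3]. Also $\Psi\le\Phi\le\Psi+\mu D^2/2$.

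Write $\eta=\eta_x$. Let $\operatorname{avg}$ denote expectation averaged over $0\le t\le T$, and put
$$\mathcal A=\operatorname{avg}\|\nabla\Psi(z_t)\|^2_{P_{t-1}},\qquad\mathcal E=\operatorname{avg}\|\nabla_t-\nabla\Psi(z_t)\|^2.$$
For the first assertion we may assume $\alpha\le1/2$.

*Step 1: descent.* By (3),
$$z_{t+1}-z_t=-\eta(P_{t-1}g_t+b_t),\qquad b_t=(P_t-P_{t-1})(g_t+\tau m_{t-1}).$$
By (2), $\|H_{t-1}^{1/2}(P_t-P_{t-1})\|\lesssim\sqrt\alpha(1+\|\tilde g_t\|)$. Cauchy–Schwarz then gives $\mathbb E\|\mathbb E_tb_t\|_{H_{t-1}}^2\lesssim\alpha$. Also $\mathbb E\|z_{t+1}-z_t\|^2\lesssim\eta^2$, and
$$\langle\nabla\Psi(z_t),P_{t-1}\nabla_t+\mathbb E_tb_t\rangle\ge\tfrac12\|\nabla\Psi(z_t)\|_{P_{t-1}}^2-\|\nabla_t-\nabla\Psi(z_t)\|_{P_{t-1}}^2-\|\mathbb E_tb_t\|_{H_{t-1}}^2.$$
Summing the smoothness inequality for $\Psi$ yields
$$\mathcal A\lesssim\frac1{\eta T}+\mathcal E+\alpha+\frac\eta\mu.\tag{7}$$

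*Step 2: filtering the primal noise.* Set $w_0=z_0$, $d_t=z_t-w_t$ and $w_{t+1}=w_t+\rho d_t$. Then $d_{t+1}=(1-\rho)d_t+z_{t+1}-z_t$. By convexity,
$$\mathbb E_t\|d_{t+1}\|^2\le(1-\rho)\|d_t\|^2+\rho^{-1}\|\mathbb E_t(z_{t+1}-z_t)\|^2+\mathbb E_t\|z_{t+1}-z_t\|^2.$$
Put $k_t=\|d_t\|+\|x_t-z_t\|$. Summing and using $\eta\le c_1\mu\rho$ gives
$$\mu^{-2}\operatorname{avg}k_t^2\lesssim c_1^2(\mathcal A+\mathcal E+\alpha+\rho).\tag{8}$$

*Step 3: tracking.* Let $y_t^*=y^*(w_t)$. The point $w_{t+1}$ is known before step $t$. Moreover, $\|x_t-w_{t+1}\|\le k_t$ and $\|y^*_{t+1}-y^*_t\|\le\ell\eta_yk_t$.

The map $y\mapsto y+\eta_y\nabla_yf_\mu(w_{t+1},y)$ has squared Lipschitz constant at most $1-2\rho+(\ell+1)^2\eta_y^2\le(1-\rho/2)^2$. Followed by the projection, it fixes $y^*_{t+1}$. Therefore
$$\begin{aligned}\mathbb E_t\|y_{t+1}-y^*_{t+1}\|^2&\le\big((1-\rho/2)\|y_t-y_t^*\|+2\ell\eta_yk_t\big)^2+\eta_y^2\sigma^2\\&\le(1-\rho/2)\|y_t-y_t^*\|^2+8\ell^2\eta_y^2k_t^2/\rho+\eta_y^2\sigma^2.\end{aligned}$$
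Since $\|\nabla_t-\nabla\Psi(z_t)\|\lesssim\|y_t-y_t^*\|+k_t/\mu$, summing gives
$$\mathcal E\lesssim\frac1{\rho T}+\frac{\eta_y}\mu+\mu^{-2}\operatorname{avg}k_t^2.\tag{9}$$
For small $c_1$, inequalities (7)–(9) imply $\mathcal A+\mathcal E\lesssim1/(\eta T)+\eta_y/\mu+\alpha$.

*Step 4: returning to $\Phi$.* The function $\Psi$ is $\ell$-weakly convex, so
$$\Psi(x)+\langle\nabla\Psi(x),\hat x-x\rangle+\tfrac\ell2\|\hat x-x\|^2\le\Phi(\hat x)+\ell\|\hat x-x\|^2\le\Psi(x)+\mu D^2/2.$$
Hence $\|\nabla\Phi_{1/2\ell}(x_t)\|\lesssim\|\nabla\Psi(z_t)\|+k_t/\mu+\sqrt\mu$. By Cauchy–Schwarz, $(\operatorname{avg}\|\nabla\Psi(z_t)\|)^2\le\mathcal A\cdot\operatorname{avg}\|H_{t-1}\|\lesssim\mathcal A$. This proves the first assertion.

For the second, include $\tilde g_t$ in the conditioning of $\mathbb E_t$. The same proof applies with $P_t$ in place of $P_{t-1}$ and with $b_t=0$. □

We turn to the lower bounds. From now on the constants are those of Definition 0.4, $y_{\rm reg}=0$, and $\mathcal Y=[-1,1]$ unless stated otherwise. Define
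$$[s]=\max\{-1,\min\{1,s\}\},\qquad\phi(x)=\int_0^x[s]\,ds,\qquad\psi(x)=\phi(\max\{x,0\}).$$
In every instance before Lemma 0.15, the square $g_t^2$ is determined by the query point. The two versions of the algorithm therefore coincide on these instances.

**Lemma 0.11** (Persistent oscillation)**.** *Let $F:\mathbb R\times[-1,1]\to\mathbb R$ be bounded and continuous, with $ZF(Z,Y)>0$ whenever $ZY\ne0$. There is $\gamma\in(0,1/4]$ with the following property. Let $0<h\le\gamma$, $0\le\rho\le\gamma h$, $\theta\in[0,1]$ and $n=\lceil1/h\rceil$. Suppose that points $(Z_t,Y_t)\in\mathbb R\times[-1,1]$, $0\le t\le n$, satisfy $Z_0^2+Y_0^2\ge1/4$ and*
$$Y_{t+1}=[(1-\rho)Y_t+hZ_t],\qquad\Big|Z_t-Z_0-\theta h\sum_{j<t}\big(F(Z_j,Y_j)-Y_j\big)\Big|\le\gamma.$$
*Then $h\sum_{t<n}Y_t^2\ge\gamma$. If $\theta=1$, then also $h\sum_{t<n}|[Z_t]|\ge\gamma$ and $Z_n^2+Y_n^2\ge1/4$.*

*Proof.* Otherwise there are counterexamples with $\gamma\to0$, all violating the same conclusion. The differences $Z_t-Z_0$ are uniformly bounded.

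If $|Z_0|\to\infty$ along a subsequence, then $Z_t$ is large and keeps its sign, and $|Y_t|=1$ after $o(n)$ steps. All three conclusions then hold, a contradiction.

So $Z_0$ is bounded. By Arzelà–Ascoli, a subsequence of the paths, in the time variable $ht$, converges uniformly on $[0,1]$. We may assume that $\theta$ converges too. The limit is Lipschitz, starts with $Z^2+Y^2\ge1/4$, and satisfies
$$\dot Z=\theta(F(Z,Y)-Y),\qquad\dot Y=Z\ \text{ wherever }|Y|<1.$$
By continuity, $F(0,Y)=0$ and $ZF\ge0$.

If the first conclusion fails, then $Y\equiv0$ and hence $Z\equiv0$. If the second fails, then $Z\equiv0$ and hence $Y\equiv0$. Both contradict the initial condition.

For $\theta=1$, the derivative of $Z^2+Y^2$ inside the unit disc is $2ZF\ge0$. Failure of the third conclusion therefore forces $Z^2+Y^2\equiv1/4$ and $ZY\equiv0$. The path is then constant, and the equations give $Z=Y=0$, a contradiction. □

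**Lemma 0.12** (Positive drift)**.** *Let $X_1,X_2,\dots$ be adapted, with conditional means at least $d>0$ and conditional second moments at most $V$. Then $X_1+\dots+X_k\to\infty$ almost surely. For $M>0$, the probability that some partial sum is at most $-M$ is at most $V/(dM)$.*

*Proof.* Let $S_k$ be the martingale of centered sums. The martingale strong law gives $S_k/k\to0$. For positive nondecreasing $b_k$, the Hájek–Rényi–Chow inequality [14] states that
$$\mathbb P(\exists k:|S_k|\ge b_k)\le\sum_k\mathbb E(S_k-S_{k-1})^2/b_k^2.$$
Take $b_k=M+dk$. □

**Lemma 0.13** (Conditions needed for every $\beta_2$)**.** *For small $\varepsilon$, every $\varepsilon$-successful tuning satisfies*
$$\text{(a) }T\gtrsim\frac1{\eta_x\varepsilon^2},\qquad\text{(b) }\mu\le8\varepsilon^2,\qquad\text{(c) }\eta_y\lesssim\varepsilon^2,\qquad\text{(d) }\eta_x\lesssim\varepsilon^2\eta_y.$$

*Proof.* Gradients are exact unless specified.

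(a) Take $f=2\varepsilon\psi(x)$ and $x_0=1/(2\varepsilon)$. Each step has length at most $2\varepsilon\eta_x/\delta$. If $T\le\delta/(8\eta_x\varepsilon^2)$, then $x_t\ge2$ for all $t\le T$, and $\mathrm{Err}_T=2\varepsilon$ by (1).

(b) If $\mu>8\varepsilon^2$, take $x_0=\varepsilon$, $y_0=4\varepsilon^2/\mu$ and $f=4\varepsilon x(y-y_0)$. The algorithm never moves, and $\Phi_{1/2}'(x_0)=\min\{2\varepsilon,4\varepsilon(1-y_0)\}=2\varepsilon$.

(c) Take $f=\frac18(1-\cos x)(1-y^2)$, $x_0=\arcsin(24\varepsilon)$ and $y_0=1$. Then $\Phi'(x_0)=3\varepsilon$ and $|\Phi''|\le1/8$, so (1) gives $|\Phi'_{1/2}(x_0)|\ge2\varepsilon$. At $(x_0,\pm1)$ we have $\partial_xf=0$ and $\partial_yf=\mp\Gamma$, where $0<\Gamma\le144\varepsilon^2$.

At these two points, let $g^y$ equal $\pm\mu$ or $\mp(\Gamma+2/\eta_y)$, with the probabilities that make it unbiased. The first value leaves $y$ unchanged and the second sends it to $-y$. Thus $x_t=x_0$ forever. The variance is $2(\mu+\Gamma)/\eta_y$, which by (b) is at most one if $\eta_y\ge304\varepsilon^2$.

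(d) We first show that $\eta_x\le1$. Take $f=\phi(x)/2$, $x_0=0$ and an unbiased $g\in\{-1,1\}$. Given the past, $x_{t+1}$ takes two values, each with probability at least $1/4$. They differ by at least $2\eta_x(1-\beta_1)/\sqrt{1+\delta^2}$. So $\eta_x>1$ would give $\mathrm{Err}_T\gtrsim1$.

Now let $\gamma$ be given by Lemma 0.11 for $F=[Z]/2$. Put $a=17\varepsilon/\gamma$ and $A=\sqrt{\eta_x/(\delta\eta_y)}$, and suppose that $A\ge2a$. Take
$$f=axy-\tfrac12aA\,\phi(x/A),\qquad x_0=-a,\qquad y_0=1.$$
Away from zero, $|\Phi'|\ge a/2$. With $Z=x/A$, (1) therefore gives
$$|\Phi_{1/2}'(x)|\ge\min\{a/2,2|x|\}\ge\tfrac a2|[Z]|.\tag{10}$$
Let $h=aA\eta_y=a\sqrt{\eta_x\eta_y/\delta}\lesssim\varepsilon^2$ and $n=\lceil1/h\rceil$. By (b), $\rho/h\le4\varepsilon^2/a^2\le\gamma$. The iteration reads
$$y_{t+1}=[(1-\rho)y_t+hZ_t],\qquad Z_{t+1}=Z_t-h\,\delta P_tm_t/a,\qquad g_t=a(y_t-[Z_t]/2).$$
Here $|m_t|\le3a/2$ and $\delta P_t=1-O(a^2)$, and sums of $m_t-g_t$ telescope. Hence the $Z$-equation of Lemma 0.11 holds on every block of $n$ steps, with $\theta=1$ and error $O(a^2+h)$. By induction, that lemma applies to all consecutive blocks. For $T\ge2n$, (10) gives $\mathrm{Err}_T\ge\gamma a/12$.

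For $T<2n$, consider the times $t\le1/(2h)$. At these times $|Z_t|\le5/4$, and hence $y_t\ge1/4$. By induction, $m_t>0$ and $x_t\le-a$. These times make up at least $1/8$ of $\{1,\dots,T\}$, so $\mathrm{Err}_T\ge a/16$.

In both cases $\mathrm{Err}_T>\varepsilon$. Thus $A<2a$, which is (d). □

The next lemma produces the jump. Choose $p_0>0$ and $\kappa\in(0,1/4)$, depending only on $\delta$, such that
$$p_0[1-2\kappa,1+2\kappa]\subset\{(s^2+\delta^2)^{-1/2}:1/2\le s\le2/3\},$$
and put $\omega=\sqrt{2p_0\eta_x\eta_y}$.

**Lemma 0.14** (Divergence on a convex–concave problem)**.** *There is a constant $\nu>0$ with the following property. Suppose that $a,r,h>0$ satisfy*
$$8a\le r\le1,\qquad\max\{\rho,\eta_xa\}\le\nu h,\qquad h\le\min\{\nu\alpha,a^3\}.\tag{11}$$
*Put $\theta=(a\omega/(rh))^2$, and suppose that either*

- *(A) $\theta=1$ and $3rh\le\eta_y$, or*
- *(B) $\theta\le1$ and $9r^2h\le\eta_y^2$.*

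*Then there is a convex–concave instance with $x\in\mathbb R^2$ and $y\in\mathbb R$ on which $\Phi(x_t)\to\infty$ almost surely and $\mathrm{Err}_T\ge\nu a$ for every $T$.*

In case (A) the preconditioner sustains the oscillation of $y_t$. In case (B) the dual noise does.

*Proof.* Implicit constants in this proof do not depend on $\nu$. Put $\iota=\nu^{1/12}$ and $n=\lceil1/h\rceil$, and note that $h\le\nu$.

*Step 1: the instance.* Write $x=(u,w)$ and take
$$\mathcal Y=[-r,r],\qquad f=a\big((u+w)y/r+\nu\psi(u-w)\big),\qquad x_0=(2,-2),\qquad y_0=r.$$
Then $\Phi=a|u+w|+a\nu\psi(u-w)$, and Assumption 0.1 holds. Introduce the coordinates
$$Y=\frac yr,\qquad Z=\frac{\theta h(u+w)}{2p_0\eta_xa},\qquad Q=\frac{h(u-w)}{2p_0\eta_xa}.$$
The two entries of $g$ have prescribed magnitudes in $[1/2,2/3]$, defined by
$$\operatorname{diag}(g^2+\delta^2)^{-1/2}=P^*:=p_0\operatorname{diag}\big(1-\kappa Y[Z]-\kappa Y,\ \ 1-\kappa Y[Z]+\kappa Y\big).$$
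Their signs are random and make $g$ unbiased. This is possible because the entries of $\nabla_xf$ have size at most $1/4$. Note that $\|g\|\le1$.

The dual noise is i.i.d. and independent of the primal randomness. It equals $\pm3r/\eta_y$ with probability $\pi/2$ each, and zero otherwise. Here $\pi=h^2$ in case (A) and $\pi=h$ in case (B), so the variance is at most one. Call a nonzero value a *kick*.

Without a kick, $Y_{t+1}=[(1-\rho)Y_t+hZ_t]$. A kick adds $\pm3$ inside the bracket. In every step, $Z$ and $Q$ change by $O(h/a)$. After a kick, $|Y_{t+1}|=1$ unless $|Z_t|>1/h$. In either case,
$$Z^2+Y^2\ge1\quad\text{at time }0\text{ and immediately after every kick.}\tag{12}$$

*Step 2: one block.* A *block* consists of steps $s,\dots,s+k-1$, where $k\le n$ and only the last step may contain a kick. Call it *good* if
$$\max_{s\le t\le s+n}\Big\|\frac ha\sum_{j=s}^{t-1}P_j\xi_j\Big\|\le h^{1/12}.$$
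The matrix $P_j$ is known before $g_j$ is drawn. Condition on the past at time $s$ and on all kicks. Since $a^2/h\ge h^{-1/3}$, Azuma's inequality bounds the probability that the block is not good by $4\exp(-c'h^{-1/6})$, for a constant $c'>0$.

We claim that on a good block, for $s\le t\le s+k$,
$$Z_t-Z_s=\theta h\sum_{j=s}^{t-1}\big(\kappa Y_j^2[Z_j]-Y_j\big)+O(\iota),\qquad Q_t-Q_s=\kappa h\sum_{j=s}^{t-1}Y_j^2+O(\iota).\tag{13}$$

Let $\mathrm{TV}$ denote total variation over the indices $s,\dots,s+k-1$. We use two facts.

First, if $|Z_j-Z_s|\le K$ on the block, with $K\ge1$, then $\mathrm{TV}(Y)\lesssim K$. Indeed, if $|Z_s|\ge K+1$, then $Y$ is monotone because $\rho\le h$. Otherwise each increment of $Y$ is $O(hK)$.

Second, suppose that $v_j=(1-\alpha)v_{j-1}+\alpha q_j$ with all values $O(1)$. Then
$$\sum_j\|v_j-v_{j-1}\|+\alpha\sum_j\|v_j-q_j\|\lesssim1+\mathrm{TV}(q).\tag{14}$$
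This follows by summing norms in the identity $q_{j+1}-v_j=(1-\alpha)(q_j-v_{j-1})+q_{j+1}-q_j$.

Now $\mathrm{TV}(Z)\lesssim1/a$, so $\mathrm{TV}(Y)\lesssim1/a$. The vector $g_j^2$ is a Lipschitz function of $(Z_j,Y_j)$. Thus (14) gives $\sum_j\|P_j-P_{j-1}\|\lesssim1/a$. Sum (3), using $h/a^2\le h^{1/3}$, the definition of a good block, and $\nabla_j=aY_j\mathbf 1+O(a\nu)$, where $\mathbf 1=(1,1)$. This gives
$$\frac h{\eta_xa}(x_t-x_s)=-h\sum_{j=s}^{t-1}Y_jP_j\mathbf 1+O(\iota).\tag{15}$$

In particular, $Z_j$ is uniformly within $O(\iota)$ of a sequence of total variation $O(1)$. The first fact now improves to $\mathrm{TV}(Y)\lesssim1$. Hence $g_j^2$ is uniformly within $O(\iota)$ of a sequence $q_j$ with $\mathrm{TV}(q)\lesssim1$. The moving average of $q_j$ started at $v_{s-1}$ stays within $O(\iota)$ of $v_j$. Applying (14) to this average gives
$$h\sum_j\|P_j-P_j^*\|\lesssim h\sum_j\|v_j-g_j^2\|\lesssim\iota+h/\alpha\lesssim\iota.$$
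We may therefore replace $P_j$ by $P_j^*$ in (15). Adding and subtracting the two coordinates gives (13).

*Step 3: from one kick to the next.* Cut time into *segments*, each ending with a kick. Their lengths $\Lambda$ are independent and geometric with parameter $\pi$. Cut each segment into kick-free blocks of $n$ steps, followed by a last block of at most $n$ steps. Let $\gamma$ be given by Lemma 0.11 for $F=\kappa Y^2[Z]$, and take $\nu$ small.

Suppose that all blocks of a segment are good. By (13), $Q$ never falls by more than $C_1\iota$ within a block, for a constant $C_1$. If $\Lambda>n$, then (12) and Lemma 0.11 show that the first block raises $Q$ by at least $\kappa\gamma-C_1\iota>0$. In case (A), that lemma applies inductively, so every block except the last has this gain.

Set $X^+=\kappa\gamma\mathbf 1_{\{\Lambda>n\}}$ and, with a large enough constant $C_2$,
$$X^-=\begin{cases}2C_1\iota&\text{if all blocks are good, in case (A)},\\C_1\iota\lceil\Lambda/n\rceil&\text{if all blocks are good, in case (B)},\\C_2\Lambda&\text{otherwise.}\end{cases}$$
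Throughout the segment, $Q$ is at least its starting value minus $X^-$. Over the whole segment, it increases by at least $X=X^+-X^-$.

Conditionally on earlier segments, $\mathbb P(\Lambda>n)\ge(1-h)^n\ge1/4$. A union bound over blocks and $\mathbb E\Lambda^3\lesssim h^{-6}$ give
$$\mathbb E(X^-)^2\lesssim\iota^2+h^{-6}e^{-c'h^{-1/6}}\lesssim\iota^2.$$
For small $\nu$, the variable $X$ thus has conditional mean at least $\kappa\gamma/8$ and conditional second moment $O(1)$.

*Step 4: conclusion.* During the $j$-th segment, $Q_t-Q_0\ge X_1+\dots+X_j-1$. Lemma 0.12 gives $Q_t\to\infty$, and so $\Phi(x_t)\to\infty$, almost surely.

For $u-w$ to fall from 4 to 2, the variable $Q$ must fall by $h/(p_0\eta_xa)\ge1/(p_0\nu)$. By Lemma 0.12, this has probability $O(\nu)\le1/4$. Whenever $u-w\ge2$, the proximal point has $\hat u-\hat w>1$. Every subgradient of $\Phi$ there has component $\sqrt2\nu a$ along $(1,-1)/\sqrt2$. By (1), $\mathrm{Err}_T\ge\frac34\sqrt2\,\nu a\ge\nu a$. □

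The last lemma is a quantitative form of the rare-gradient counterexample of Reddi, Kale and Kumar [8]. A similar scaling of the noise appears in [15].

**Lemma 0.15** (Rare large gradients)**.** *There is a constant $C$ such that, for small $\varepsilon$ and $\alpha\ge C\varepsilon^2$, the one-sample version has no $\varepsilon$-successful tuning.*

*Proof.* Suppose that a successful tuning exists. By Lemma 0.13, $\eta_x\lesssim\varepsilon^4$. Put
$$\lambda=1-\beta_1,\qquad A=\frac\lambda{32\varepsilon},\qquad p=\frac1{2A^2},\qquad b=(1-\lambda/4)Ap,\qquad K=\sqrt\alpha A.$$
Taking $C$ large makes $K$ as large a constant as needed. Let $\Xi=A$ with probability $p$, and $\Xi=-b$ otherwise. Then $4\varepsilon\le\mathbb E\Xi\le1/(2A)$ and $\mathbb E\Xi^2\le1$. Take $f=(\mathbb E\Xi)\psi(x)$, $g=\Xi\psi'(x)$ and $x_0=A$.

Consider the run up to its first visit to $\{x<2\}$. Let $I_j$ indicate $\Xi_j=A$, let $N_t=\sum_{j<t}I_j$, and let $\bar I_j=\lambda\sum_{i\le j}\beta_1^{j-i}I_i$. Then
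$$m_j=(A+b)\bar I_j-b(1-\beta_1^{j+1}).$$
When $I_j=1$, we have $\bar I_j\ge\lambda$ and $\delta P_j\le\delta/K\le1/2$. Hence $\sum_{j<t}\delta P_j\bar I_j\le(1-\lambda/2)N_t$. Also
$$1\ge\delta P_j\ge1-\sqrt{v_j}/\delta,\qquad\sum_{j<t}\sqrt{v_j}\le tb+\frac{\sqrt\alpha AN_t}{1-\sqrt{\beta_2}}\le tb+\frac{2A^2N_t}K.$$
Therefore $\delta(x_t-x_0)/\eta_x\ge-\tau b+\sum_{j<t}X_j$, where
$$X_j=b\Big(1-\frac b\delta\Big)-\Big((A+b)\Big(1-\frac\lambda2\Big)+\frac{2bA^2}{\delta K}\Big)I_j.$$
These variables are i.i.d., with $\mathbb EX_j\ge Ap\,(\lambda/4-O(\varepsilon+1/K))\gtrsim1/A$ and $\mathbb EX_j^2\lesssim1$. Apply Lemma 0.12 with $M$ of order $A/\eta_x$. The run reaches $\{x<2\}$ with probability $O(\eta_x)\le1/2$. Hence $\mathrm{Err}_T\ge2\varepsilon$, a contradiction. □

**Proof of Theorem 0.5** (Main)**.**

*Upper bounds.* Let $c_2$ be a small constant. For part 1, take
$$\beta=1,\qquad\eta_y=c_2\varepsilon^2,\qquad\eta_x=\eta_y^2,\qquad T=\lceil\eta_y^{-3}\rceil.$$
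If $\alpha\le\eta_x$, Lemma 0.9 gives $\mathrm{Err}_T^2\lesssim c_2\varepsilon^2$.

For parts 2 and 3, take
$$\mu=c_2\varepsilon^2,\qquad\eta_y=\mu^2,\qquad\beta=1-\mu^3,\qquad\eta_x=c_1\mu^4,\qquad T=\lceil\mu^{-5}\rceil.$$
Lemma 0.10 gives $\mathrm{Err}_T^2\lesssim c_2\varepsilon^2$ if $\alpha\le\mu$. For the two-sample version with $\beta_1=0$, it gives this bound for every $\alpha$.

*Lower bounds.* Lemma 0.13 gives $T^\star\gtrsim\varepsilon^{-6}$ for every $\beta_2$, and Lemma 0.15 gives $T^\star=\infty$ in part 3. It remains to consider a successful tuning with $\alpha\ge C\varepsilon^4$. By Lemma 0.13,
$$\omega\lesssim\varepsilon\eta_y\lesssim\varepsilon^3,\qquad\eta_x\lesssim\varepsilon\omega,\qquad\rho\lesssim\varepsilon^4.\tag{16}$$
Choose $C$ so large that $\rho<\nu^2\alpha$ and $\nu\alpha/\omega\ge2\varepsilon/\nu$. We apply Lemma 0.14 twice.

First take
$$r=1,\qquad a=\min\{1/8,\nu\alpha/\omega\},\qquad h=a\omega.\tag{17}$$
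Then $\theta=1$ and $\nu a\ge2\varepsilon$. For small $\varepsilon$, (16) gives $\omega\le a^2$, $\eta_x\le\nu\omega$ and $3h\le\eta_y$. So case (A) and all of (11) hold, except possibly $\rho\le\nu h$. Since the tuning is successful, this condition must fail:
$$\rho>\nu h=\min\{\nu\omega/8,\ \nu^2\alpha\}.$$
Thus $\rho>\nu\omega/8$. In particular $\beta<1$, and
$$\eta_x\lesssim\mu^2\eta_y.\tag{18}$$

Next take
$$a=2\varepsilon/\nu,\qquad r=8a,\qquad h=\rho/\nu.$$
Now $\theta=(\nu\omega/(8\rho))^2<1$. All of (11) holds for small $\varepsilon$, because $h<\nu\alpha$, $h\lesssim\varepsilon^4$ and $\eta_x\lesssim\varepsilon\rho$. The remaining condition of case (B) must therefore fail. This means $\eta_y^2<9r^2\rho/\nu$, that is,
$$\eta_y\lesssim\varepsilon^2\mu.\tag{19}$$
Since $\mu\le8\varepsilon^2$, inequalities (18) and (19) give $\eta_x\lesssim\varepsilon^8$. Lemma 0.13(a) then gives $T\gtrsim\varepsilon^{-10}$. □

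**Proof of Corollary 0.6.** Suppose that $\alpha/\sqrt{\eta_x\eta_y}\to0$. Since
$$\frac{\alpha\eta_y}{\eta_x}=\frac\alpha{\sqrt{\eta_x\eta_y}}\sqrt{\frac{\eta_y^3}{\eta_x}},$$
every term in Lemma 0.9 other than $1/(\eta_xT)$ tends to zero.

Otherwise, $\alpha/\omega$ is bounded below along a subsequence, and so is the number $a$ in (17). We have $\rho=0$, $\omega\to0$, $\eta_x/\omega\to0$ and $\omega/\eta_y\to0$. Case (A) of Lemma 0.14 therefore applies from some index on. It gives divergence, and an error bounded below uniformly in $T$. □
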